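\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\def\eop{\hfill\rule{2.5mm}{2.5mm}\par\medskip}
\def\pf{\par\smallbreak\noindent{\bf Proof.}\ }
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{\Large Exact asymptotics for the entropy numbers of the unit ball of the Reproducing Kernel Hilbert Space of isotropic kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\parbox{13cm}{\small{\bf Abstract:} For isotropic positive definite kernels on $\Sd$ with rapidly decreasing Schoenberg coefficients, we determine the uniform covering numbers of the unit ball of the Reproducing Kernel Hilbert Space (RKHS) up to a factor $1+o(1)$ in the radius. The answer is an explicit spectral sum containing one constant $\gamma_d$, the same for all these kernels, and we prove that $\gamma_d^2=d\ln d+d\ln\ln d+O(d)$. For geometric decay this gives a three-term expansion of the entropy. The same constant governs our bounds for polynomial decay. For kernels supported on a sparse set of degrees it is replaced by an explicit unbounded factor.}
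\end{center}

\section{Introduction}

Uniform covering numbers of RKHS balls control the error of kernel methods and the small deviations of Gaussian fields, and in both uses their dependence on the kernel and on the dimension matters. For the Gaussian kernel their order was found by K\"uhn \cite{Ku}, and explicit constants by Steinwart and Fischer \cite{SF}. Jord\~ao and Gonzalez \cite{JG} gave explicit bounds for two classes of isotropic kernels on the sphere, later carried over to two-point homogeneous spaces \cite{GJ} and compact Lie groups \cite{ARG}. The upper and lower bounds of \cite{JG} differ already in the leading term. In this paper we replace the bounds for the first class by an asymptotic equality, and we sharpen those for the second.

We begin with the setting. Let $d\geq2$, let $\sigma$ be the normalized surface measure on the unit sphere $\Sd\subset\mathbb{R}^{d+1}$, and let $\|\cdot\|_p$ be the norm of $L^p(\sigma)$. The space $H^k$ of real spherical harmonics of degree $k$ has an orthonormal basis $S_{k,1},\ldots,S_{k,\tau_k}$. The sequence $\tau_k$ is increasing and, writing $\approx$ when a quotient tends to $1$,
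\[
\tau_k\approx\frac{2k^{d-1}}{(d-1)!},\qquad n_m:=\sum_{k\leq m}\tau_k=\binom{m+d}{d}+\binom{m+d-1}{d}\approx\frac{2m^d}{d!}.
\]
By Schoenberg's theorem and the addition formula, a continuous isotropic positive definite kernel has the form
\begin{equation}\label{K}
K(x,y)=\sum_{k=0}^\infty a_kP_k^d(x\cdot y)=\sum_{k=0}^\infty\lambda_k\sum_{j=1}^{\tau_k}S_{k,j}(x)S_{k,j}(y),\qquad\lambda_k:=\frac{a_k}{\tau_k}.
\end{equation}
Here $\{a_k\}$ is non-negative and summable, and $P_k^d$ is the Legendre polynomial with $P_k^d(1)=1$. Let $B_K$ be the unit ball of the RKHS $\mathcal{H}_K$ and let $I_K:\mathcal{H}_K\to C(\Sd)$ be the embedding. The covering number $\CC(\epsilon,I_K)$ is the least number of closed balls of radius $\epsilon$ in $C(\Sd)$ that cover $B_K$.

Our formulas involve the spectral functions
\[
N(r):=\sum_{k:\,\lambda_k>r^2}\tau_k,\qquad E(r):=\sum_{k=0}^\infty\tau_k\ln_+\frac{\sqrt{\lambda_k}}{r}=\int_r^\infty N(s)\,\frac{ds}{s},
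\]
and a volume ratio. For a finite non-empty set $F$ of degrees, let $\mathcal{V}_F=\bigoplus_{k\in F}H^k$, $n_F=\dim\mathcal{V}_F$, and
\[
\gamma(F):=\left(\frac{\vol\{f\in\mathcal{V}_F:\|f\|_2\leq1\}}{\vol\{f\in\mathcal{V}_F:\|f\|_\infty\leq1\}}\right)^{1/n_F},\qquad\gamma(m):=\gamma(\{0,\ldots,m\}).
\]

The first class consists of the kernels with \emph{rapidly decreasing} coefficients, by which we mean
\begin{equation}\label{R}
a_k>0\ \mbox{ for all }k,\qquad\lim_{k\to\infty}\ \sup_{l\geq tk}\frac{a_l}{a_k}=0\ \mbox{ for every }t>1.
\end{equation}
It contains the class $0<\delta a_{k-1}<a_k\leq\theta a_{k-1}$, $\theta<1$, of \cite[Theorem 1.1]{JG}. It also contains the Gaussian and heat kernels, and $a_k=\exp(-k^\alpha)$ for every $\alpha>0$. Monotonicity is not required.

\begin{thm}\label{main}
The limit $\gamma_d:=\lim_{m\to\infty}\gamma(m)$ exists and is finite. For every kernel \eqref{K} satisfying \eqref{R},
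\[
\ln\CC(\epsilon,I_K)=\sum_{k=0}^\infty\tau_k\ln_+\left(\frac{\gamma_d}{\epsilon}\sqrt{\frac{a_k}{\tau_k}}\right)+o(N(\epsilon)),\qquad\epsilon\to0^+.
\]
\end{thm}

Multiplying $\epsilon$ by a constant $c$ changes the sum by $-(\ln c+o(1))N(\epsilon)$. Hence the theorem fails with any other constant in place of $\gamma_d$, and it determines the entropy numbers of $I_K$ up to a factor $1+o(1)$ (Corollary \ref{entropy}). For $a_k=\theta^k$ and $\ell=\ln(1/\epsilon)$, it gives the terms of orders $\ell^{d+1}$, $\ell^d\ln\ell$ and $\ell^d$ (Corollary \ref{three}).

We have no closed formula for $\gamma_d$ in a fixed dimension. The second result gives its growth.

\begin{thm}\label{value}
We have $\gamma_d\geq\sqrt{\pi/2}$ for every $d$, and
\[
\gamma_d^2=d\ln d+d\ln\ln d+O(d),\qquad d\to\infty.
\]
\end{thm}

The closest earlier results are the following. In the $L^2$ norm $B_K$ is an ellipsoid, and its entropy is asymptotic to $E(\epsilon)$ under a regularity condition; see Allard \cite{Al} and the references there. In the uniform norm, order estimates for multiplier classes on spheres are due to Kushpel and Tozoni \cite{KT} and Kushpel \cite{Kus}. For analytic classes, the leading term of the uniform entropy is accessible by volume comparison; see Finski \cite{Fi} for a general result and its history. Allard and B\"olcskei \cite{AB} obtain two terms for exponentially decaying ellipsoids in sequence spaces, and bounds for the second term for periodic analytic functions in the uniform norm. Volume estimates for bounded trigonometric polynomials go back to Kashin \cite{Ka}, and the same volumes govern the peak-limited band-limited channel \cite{PS}. We know of no earlier result for $I_K$ with the precision of Theorems \ref{main} and \ref{value}.

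The second class is that of polynomially decaying coefficients.

\begin{thm}\label{poly}
Let $K$ be given by \eqref{K}, let $\rho>1$ and $c>0$, and put
\[
p=\frac{2d}{\rho+d-1},\qquad A=\frac{2}{p\,d!}\left(\frac{c\,(d-1)!}{2}\right)^{p/2},\qquad Q=\frac{\pi p/2}{\sin(\pi p/2)}.
\]
\begin{itemize}
\item[(I)] If $\rho\geq4$ and $a_k\leq ck^{-\rho}$ for all large $k$, then
\[
\limsup_{\epsilon\to0^+}\epsilon^p\ln\CC(\epsilon,I_K)\leq QA\,[(1+\delta_{d,\rho})\gamma_d]^p.
\]
Here $0\leq\delta_{d,\rho}\leq C/\ln d$ with an absolute constant $C$, and $\delta_{d,\rho}\to0$ as $\rho\to\infty$ for fixed $d$.
\item[(II)] If $a_k\geq ck^{-\rho}$ for all large $k$, then
\[
\liminf_{\epsilon\to0^+}\epsilon^p\ln\CC(\epsilon,I_K)\geq A\gamma_d^p.
\]
\end{itemize}
\end{thm}

The bounds in \cite[Theorem 1.2]{JG} have orders $\epsilon^{-p}\ln(1/\epsilon)$ and $\epsilon^{-p/4}$. The correct order $\epsilon^{-p}$ is known from the entropy of Sobolev classes (see \cite{WW}), so the content of Theorem \ref{poly} lies in the constants. These do not coincide. In the range $\rho>d$ of \cite{JG}, however, their quotient is at most $\pi/2+O(1/\ln d)$ as $d\to\infty$.

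The proofs use several known ideas. The link between entropy and Gaussian small balls is due to Kuelbs and Li \cite{KL}, and the completion of a random covering to Rogers \cite{Rog}. Bounding volumes from below by a correlation inequality is Gluskin's method \cite{Gl}. Existence and continuity of ball exponents for stationary processes on the line were studied, with correlation inequalities, by Feldheim, Feldheim and Mukherjee \cite{FFM}. The passage from spherical polynomials to band-limited functions was used for Nikolskii constants in \cite{DGT}.

Section \ref{s2} reduces covering numbers to Gaussian probabilities and volumes. The three theorems are proved in Section \ref{s3}, and Section \ref{s4} draws explicit consequences. Section \ref{s5} shows what replaces $\gamma_d$ when most coefficients vanish. We write $f\asymp g$ when $f=O(g)$ and $g=O(f)$.

\section{The RKHS and the associated Gaussian fields}\label{s2}

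The ball $B_K$ consists of the sums $f=\sum f_k$, over the degrees with $\lambda_k>0$, such that $f_k\in H^k$ and $\sum\|f_k\|_2^2/\lambda_k\leq1$ \cite[Proposition 2.1]{JG}. In particular, it grows with the coefficients.

We use four standard facts about centered Gaussian processes $X,Y$ with continuous paths on a compact metric space.
\begin{enumerate}
\item[g1.] (Royen \cite{Roy}.) Closed symmetric convex sets are non-negatively correlated under a centered Gaussian measure. In particular, if $X,Y$ are jointly Gaussian, then
\[
\PP(\|X+Y\|_\infty\leq u+v)\geq\PP(\|X\|_\infty\leq u)\,\PP(\|Y\|_\infty\leq v).
\]
\item[g2.] (Sudakov--Fernique \cite[Theorem 2.2.3]{AT}.) If $\EE|X(x)-X(y)|^2\leq\EE|Y(x)-Y(y)|^2$ for all $x,y$, then $\EE\sup X\leq\EE\sup Y$.
\item[g3.] (Borell--TIS \cite[Theorem 2.1.1]{AT}.) If $\EE X(x)^2\leq s^2$ for all $x$, then $\PP(\sup X>\EE\sup X+sv)\leq e^{-v^2/2}$ for $v>0$.
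\item[g4.] (Cameron--Martin; see \cite{KL}.) If $X$ has covariance $K$ and $f\in\mathcal{H}_K$, then $\PP(\|X-f\|_\infty\leq v)\geq e^{-\|f\|_K^2/2}\,\PP(\|X\|_\infty\leq v)>0$ for $v>0$.
\end{enumerate}

Let $\xi_{k,j}$ be independent standard normal variables. For a non-negative sequence $\mu\neq0$ put
\[
X_\mu=\sum_{k}\sqrt{\mu_k}\sum_{j}\xi_{k,j}S_{k,j},\qquad D_\mu=\sum_k\tau_k\mu_k,\qquad D'_\mu=\sum_k\tau_k\mu_k\,k(k+d-1).
\]
We always assume $D'_\mu<\infty$. The variance of $X_\mu(x)$ is $D_\mu$. Since $|(P_k^d)'|\leq k(k+d-1)/d$ on $[-1,1]$,
\begin{equation}\label{incr}
\EE|X_\mu(x)-X_\mu(y)|^2\leq D'_\mu\,|x-y|^2/d,
\end{equation}
so $X_\mu$ has continuous paths. We set
\[
g_\mu=\frac{X_\mu}{\sqrt{D_\mu}},\qquad\phi_\mu(u)=-\frac{\ln\PP(\|g_\mu\|_\infty\leq u)}{D_\mu},\qquad\Phi_\mu=\phi_\mu+\min\Big\{\frac12,\sqrt{\phi_\mu}\Big\}.
\]
The subscript $F$ stands for $\mu=\one_F$, and the subscript $m$ for $F=\{0,\ldots,m\}$.

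\begin{prop}\label{caps}
For $0<t\leq2$ and $v\geq2$,
\[
-\ln\PP\Big(\|X_\mu\|_\infty\leq v\sqrt{D_\mu}+2t\sqrt{D'_\mu}\Big)\leq8(d+1)(1+2/t)^de^{-v^2/2}.
\]
\end{prop}

\pf Take a maximal subset of $\Sd$ with Euclidean distances greater than $t$. The balls of radius $t/2$ about its points are disjoint and lie in the shell $1-t/2\leq|x|\leq1+t/2$. Comparing volumes, we see that at most $2(d+1)(1+2/t)^d$ caps $\{|x-x_0|\leq t\}$ cover $\Sd$.

On one cap, compare $X_\mu$ with $\sqrt{D'_\mu/d}\;\xi\cdot(x-x_0)$, where $\xi$ is standard normal in $\mathbb{R}^{d+1}$. By \eqref{incr} and g2, the expected supremum is at most $2t\sqrt{D'_\mu}$. By g3, $|X_\mu|$ exceeds the stated level on this cap with probability at most $2e^{-v^2/2}\leq1/2$. We conclude by g1 and the inequality $-\ln(1-z)\leq2z$ for $0\leq z\leq1/2$.\eop

\begin{prop}\label{tilt}
Let $0\leq\mu\leq1$, $u>0$ and $Y=(\|X_\mu\|_2^2-D_\mu)/2$. Then
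\begin{equation}\label{tilt1}
\EE\big[e^Y;\ \|g_\mu\|_\infty\leq u\big]\geq e^{-D_\mu\Phi_\mu(u)}.
\end{equation}
Moreover,
\begin{equation}\label{tilt2}
\phi_F(u)+\frac{1-u^2}{2}\leq\ln\frac{\gamma(F)}{u}+o(1)\leq\Phi_F(u),
\end{equation}
where $o(1)$ depends only on $n_F$ and tends to $0$ as $n_F\to\infty$.
\end{prop}

\pf Write $D=D_\mu$, $\phi=\phi_\mu(u)$ and $\mathcal{A}=\{\|g_\mu\|_\infty\leq u\}$. For $s>0$,
\[
\ln\EE e^{-sY}=\frac12\sum_k\tau_k\big(s\mu_k-\ln(1+s\mu_k)\big)\leq\frac{s^2D}{4}.
\]
Jensen's inequality gives $s\,\EE[-Y\,|\,\mathcal{A}]\leq s^2D/4+D\phi$. Optimizing in $s$, we get $\EE[-Y\,|\,\mathcal{A}]\leq D\sqrt\phi$. Also $-Y\leq D/2$. Now \eqref{tilt1} follows from $\EE[e^Y;\mathcal{A}]\geq\PP(\mathcal{A})\exp\EE[Y\,|\,\mathcal{A}]$.

For $\mu=\one_F$ and $n=n_F$, the vector $g_F$ has density $(n/2\pi)^{n/2}e^{-n\|f\|_2^2/2}$ on $\mathcal{V}_F$. By Stirling's formula,
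\[
\EE[e^Y;\mathcal{A}]=\frac{(n/2e)^{n/2}}{\Gamma(n/2+1)}\Big(\frac{u}{\gamma(F)}\Big)^n=e^{o(n)}\Big(\frac{u}{\gamma(F)}\Big)^n.
\]
The right inequality in \eqref{tilt2} is therefore \eqref{tilt1}. The left one holds because $Y\leq n(u^2-1)/2$ on $\mathcal{A}$.\eop

Given $K\neq0$ with $\sum k^2a_k<\infty$ and $r>0$, let $\mu^r_k=\lambda_k/(\lambda_k+r^2)$. We write $D_r$, $D'_r$ and $\Phi_r$ for the quantities attached to $\mu^r$, and we put
\[
L(r)=\frac12\sum_k\tau_k\ln\Big(1+\frac{\lambda_k}{r^2}\Big)=\int_r^\infty D_s\,\frac{ds}{s},\qquad R(u,r)=L(r)+D_r\Phi_r(u).
\]

\begin{prop}\label{cover}
Let $K\neq0$ be given by \eqref{K}.
\begin{itemize}
\item[(I)] If $\sum k^2a_k<\infty$, then for all $u,r,\eta>0$,
\[
\ln\CC\big((1+2\eta)ur,I_K\big)\leq R(u,r)+\ln\big(2+|R(u,\eta r)-R(u,r)|\big).
\]
\item[(II)] If $F_r:=\{k:\lambda_k>r^2\}$ is not empty, then for all $\epsilon>0$,
\[
\ln\CC(\epsilon,I_K)\geq E(r)+N(r)\ln\frac{\gamma(F_r)\,r}{\epsilon}.
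\]
\end{itemize}
\end{prop}

\pf (I) A coordinatewise computation shows that the law of $rX_{\mu^r}$ has density $\exp(L(r)-\|f\|_2^2/2r^2)$ with respect to the law of $X_\lambda$. Hence, for every $f\in B_K$, g4 and \eqref{tilt1} give
\begin{equation}\label{hit}
\begin{split}
\PP\big(\|D_r^{-1/2}X_\lambda-f\|_\infty\leq ur\big)&\geq e^{-D_r/2}\,\PP\big(\|X_\lambda\|_\infty\leq ur\sqrt{D_r}\big)\\
&=e^{-L(r)}\,\EE\big[e^Y;\ \|g_{\mu^r}\|_\infty\leq u\big]\geq e^{-R(u,r)}.
\end{split}
\end{equation}
Write $R=R(u,r)$ and $\Delta=|R(u,\eta r)-R|$. Suppose that the points of $\mathcal{P}\subset B_K$ have mutual distances greater than $2\eta ur$. The balls of radius $\eta ur$ about them are disjoint, so \eqref{hit} at $\eta r$ gives $\#\mathcal{P}\leq e^{R+\Delta}$. Take $\mathcal{P}$ maximal.

Draw $\lceil\Delta e^R\rceil$ independent copies of $D_r^{-1/2}X_\lambda$. By \eqref{hit}, the expected number of points of $\mathcal{P}$ farther than $ur$ from all the copies is at most $e^{R+\Delta}e^{-\Delta}=e^R$. Fix an outcome with at most $e^R$ such points and add them as centers. Then at most $(2+\Delta)e^R$ balls of radius $ur$ cover $\mathcal{P}$. By maximality, the concentric balls of radius $(1+2\eta)ur$ cover $B_K$.

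(II) A ball of radius $\epsilon$ in $C(\Sd)$ meets $\mathcal{V}_{F_r}$ in a convex set $W$ with $(W-W)/2\subset\{f\in\mathcal{V}_{F_r}:\|f\|_\infty\leq\epsilon\}$. By the Brunn--Minkowski inequality, $\vol W\leq\vol((W-W)/2)$. The sets $W$ arising from a covering of $B_K$ cover the ellipsoid $B_K\cap\mathcal{V}_{F_r}$, whose semi-axes are $\sqrt{\lambda_k}$ with multiplicity $\tau_k$. Comparing volumes gives the claim.\eop

\section{Estimates for the covering numbers}\label{s3}

We first record the scaling limit of $g_m$. Its covariance is $q_m(x,y)=n_m^{-1}\sum_{k\leq m}\tau_kP_k^d(x\cdot y)$. Let $\mathbb{B}$ be the unit ball of $\mathbb{R}^d$, and set
\[
q(|z|)=\frac{1}{|\mathbb{B}|}\int_{\mathbb{B}}e^{iz\cdot\zeta}\,d\zeta,\qquad\kappa=\frac{|\mathbb{B}|}{(2\pi)^d}.
\]
Then $n_m\approx\kappa|\Sd|m^d$, where $|\Sd|$ is the surface area. By Laplace's formula, $P_k^d(\cos\vartheta)$ is the mean of $(\cos\vartheta+i\zeta_1\sin\vartheta)^k$ over $\zeta\in\mathbb{S}^{d-1}$. For $\vartheta=s/m$, bounded $s$ and $k\leq m$, this power equals $e^{iks\zeta_1/m}+O(1/m)$. Summing over $k$, we obtain
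\begin{equation}\label{local}
q_m(x,y)-q(m\dist(x,y))\to0\quad\mbox{uniformly while $m\dist(x,y)$ stays bounded},
\end{equation}
where $\dist$ is the geodesic distance. Orthogonality and Plancherel's theorem give
\[
n_m\int q_m(x,y)^2\,d\sigma(y)=1=\kappa\int_{\mathbb{R}^d}q(|z|)^2\,dz.
\]
Subtracting the integral over a cap, we deduce from \eqref{local} that, for $T>0$,
\begin{equation}\label{tail}
n_m\int_{\dist(x,y)>T/m}q_m(x,y)^2\,d\sigma(y)\longrightarrow s_T^2:=\kappa\int_{|z|>T}q(|z|)^2\,dz,\qquad\lim_{T\to\infty}s_T=0.
\end{equation}

\subsection{Proof of Theorem \ref{main}}\label{s31}

We prove that $\gamma_d$ exists, then that it is stable under small changes of the spectrum, and finally we apply Proposition \ref{cover}.

\begin{prop}\label{exists}
The sequence $\gamma(m)$ converges to a finite limit $\gamma_d\geq1$.
\end{prop}

\pf \emph{Step 1: cells.} Fix $\ell>0$. For large $m$ there are $J_m$ cells in $\Sd$ with disjoint interiors, each parametrized by $[0,\ell]^d$, such that as $m\to\infty$:
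\begin{itemize}
\item[(a)] the parametrizations multiply distances by $(1+o(1))/m$, uniformly;
\item[(b)] $J_m\approx n_m/(\kappa\ell^d)$;
\item[(c)] for each $\delta>0$, the rest of the sphere is covered by $o(m^d)$ caps of radius $\delta/m$.
\end{itemize}
Indeed, given $\beta>0$, Vitali's covering theorem provides finitely many disjoint closed caps of radius less than $\beta$ and total measure greater than $1-\beta$. In normal coordinates on each cap, take all the cubes of a lattice of side $\ell/m$ that it contains. For large $m$, (a) and (b) hold up to factors $1+O(\beta)$. The $1/m$-neighborhood of the rest has measure at most $2\beta$, so $O(\beta m^d)$ caps of radius $1/m$ cover the rest. Letting $\beta\to0$ slowly with $m$ gives (a)--(c).

Fix $0<\delta<d^{-1/2}$. Let $\mathcal{G}_j$ consist of the centers of the $j^d$ cubes of side $\delta$ that tile $[0,j\delta]^d$. Let $Z$ be the centered Gaussian field on $\mathbb{R}^d$ with covariance $q(|z-z'|)$, and put
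\[
\psi_j(v)=-\frac{\ln\PP(\max_{\mathcal{G}_j}|Z|\leq v)}{\kappa(j\delta)^d}<\infty.
\]
Place a fixed translate of $\mathcal{G}_j$ in every cell. By (a) and \eqref{local}, the covariance matrix of $g_m$ on each such grid converges to that of $Z$ on $\mathcal{G}_j$. So the probability that $|g_m|\leq v$ on the grid of a cell tends to $\exp(-\kappa(j\delta)^d\psi_j(v))$, uniformly over the cells.

\emph{Step 2: upper estimate.} Take $\ell=j\delta$. The grids and the centers of the caps in (c) form a $\delta\sqrt d/m$-net. On a great circle, $g_m$ is a trigonometric polynomial of degree at most $m$. By Bernstein's inequality, the maximum of $|g_m|$ on the net is thus at least $(1-\delta\sqrt d)\|g_m\|_\infty$. Applying g1 to the $J_m$ grids and the $o(m^d)$ remaining points, we get
\begin{equation}\label{step2}
\limsup_{m\to\infty}\phi_m\Big(\frac{v}{1-\delta\sqrt d}\Big)\leq\psi_j(v),\qquad v>0,\quad j\geq1.
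\end{equation}

\emph{Step 3: lower estimate.} Fix $T,u,\eta>0$. Take $\ell=j\delta+4T$ and translate the grids by $(2T,\ldots,2T)$. For large $m$, the cap of radius $T/m$ about a grid point lies in the interior of its cell.

Let $W$ be the isonormal Gaussian process on $L^2(\sigma)$, and realize $g_m(x)$ as $\sqrt{n_m}\,W(q_m(x,\cdot))$. Write $g_m=g'+h$, where $g'$ is obtained by restricting $q_m(x,\cdot)$ to the cap of radius $T/m$ about $x$. The restrictions of $g'$ to the grids of different cells are independent. By \eqref{tail}, the number $b_m=\PP(|h(x)|\leq\eta)$, which does not depend on $x$, has a limit $b(T)$, and $b(T)\to1$ as $T\to\infty$. Let $\max_i$ denote the maximum over the $i$-th grid. Using g1 for both inequalities,
\[
b_m^{j^dJ_m}\,\PP(\|g_m\|_\infty\leq u)\leq\prod_{i}\PP(\max\nolimits_i|g'|\leq u+\eta)\leq b_m^{-j^dJ_m}\prod_{i}\PP(\max\nolimits_i|g_m|\leq u+2\eta).
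\]
Therefore
\[
\liminf_{m\to\infty}\phi_m(u)\geq\frac{\kappa(j\delta)^d\psi_j(u+2\eta)+2j^d\ln b(T)}{\kappa(j\delta+4T)^d}.
\]
Insert \eqref{step2}, let $j\to\infty$, and then let $T\to\infty$. Since $\eta$ and $\delta$ are arbitrarily small,
\[
\limsup_{m\to\infty}\phi_m(u')\leq\liminf_{m\to\infty}\phi_m(u)<\infty\qquad\mbox{whenever }0<u<u'.
\]
By \eqref{tilt2}, the numbers $\gamma(m)\geq1$ are bounded and
\[
\limsup\ln\gamma(m)\leq\liminf\ln\gamma(m)+\ln(u'/u)+u^2/2.
\]
Let $u'\downarrow u$ and then $u\downarrow0$.\eop

Consider a family of sequences $0\leq\mu\leq1$, with associated integers $m\to\infty$. We call it a \emph{sharp cut-off} if
\begin{equation}\label{cut}
\sum_k\tau_k\,|\mu_k-\one_{\{k\leq m\}}|\,(1+k/m)^2=o(n_m).
\end{equation}

\begin{prop}\label{stable}
Along a sharp cut-off we have $D_\mu\approx n_m$ and
\[
\limsup\Phi_\mu(u)\leq\ln(\gamma_d/u)+u^2/2,\qquad u>0.
\]
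If the sequences are indicators $\one_F$, then $\gamma(F)\to\gamma_d$.
\end{prop}

\pf The first claim is immediate. The field $h=g_\mu-g_m$ has the law of $X_\nu$, where
\[
\nu_k=\Big(\sqrt{\mu_k/D_\mu}-\sqrt{\one_{\{k\leq m\}}/n_m}\Big)^2\leq\big|\mu_k/D_\mu-\one_{\{k\leq m\}}/n_m\big|.
\]
Thus $D_\nu\to0$ and $D'_\nu=o(m^2)$. Proposition \ref{caps}, with $t=1/m$ and $v\to\infty$ slowly, gives $\PP(\|h\|_\infty\leq\eta)\geq e^{-o(n_m)}$ for every $\eta>0$. Since $\phi_m(u)$ is bounded for fixed $u$, g1 yields
\[
\phi_\mu(u')\leq\phi_m(u)+o(1),\qquad\phi_m(u')\leq\phi_\mu(u)+o(1),\qquad0<u<u'.
\]
The first inequality and \eqref{tilt2} give $\Phi_\mu(u')\leq\ln(\gamma_d/u)+u^2/2+o(1)$, and we let $u\uparrow u'$. For indicators, the two inequalities and \eqref{tilt2} give
\[
|\ln\gamma(F)-\ln\gamma_d|\leq\ln(u'/u)+u^2/2+o(1).
\]
Let $u'\downarrow u$ and then $u\downarrow0$.\eop

Now assume \eqref{R}. Let $m=m(r)$ be the first index with $\lambda_m\leq r^2$, so that $m\to\infty$ as $r\to0^+$, and put $x_k=\lambda_k/r^2$. Fix $1<t<2$. Since $\tau_k$ increases,
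\[
\omega_k:=\sup\{\lambda_l/\lambda_j:\ j\geq k,\ l\geq tj\}\longrightarrow0.
\]
For $k\leq(m-1)/t$ we have $x_k\geq x_{m-1}/\omega_k\geq1/\omega_k$, and $x_k\to\infty$ for each fixed $k$. Using also $x_m\leq1$ and induction on $i$, we obtain
\begin{equation}\label{xk}
\min_{k\leq(m-1)/t}x_k\to\infty,\qquad x_k\leq\omega_m\ \ (k\geq tm),\qquad x_k\leq\omega_m^i\ \ (k\geq2^im,\ i\geq1).
\end{equation}
In particular $\sum k^2a_k<\infty$. The degrees between $(m-1)/t$ and $tm$ have total dimension $(t^d-t^{-d}+o(1))n_m$, and $t$ may be taken arbitrarily close to $1$. Hence $\one_{F_r}$ is a sharp cut-off, $N(cr)\approx n_m$ for every fixed $c>0$, and
\[
\sum_k\tau_k\min\{x_k,1/x_k\}\,(1+k/m)^2=o(n_m).
\]
Both $|\mu_k^r-\one_{F_r}(k)|$ and $\ln(1+x_k)-\ln_+x_k$ lie between $0$ and $\min\{x_k,1/x_k\}$. So $\mu^r$ is a sharp cut-off too, and
\begin{equation}\label{slow}
L(r)=E(r)+o(N(r)),\qquad E(cr)=E(r)-N(r)\ln c+o(N(r)).
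\end{equation}

For the upper estimate, fix $u,\eta>0$ and take $r=\epsilon/((1+2\eta)u)$. By Proposition \ref{stable} and \eqref{slow}, both $R(u,r)$ and $R(u,\eta r)$ equal $E(r)+O(N(r))$. Proposition \ref{cover}(I) therefore gives
\begin{align*}
\ln\CC(\epsilon,I_K)&\leq E(r)+N(r)\big(\ln(\gamma_d/u)+u^2/2+o(1)\big)\\
&=E(\epsilon/\gamma_d)+N(\epsilon)\big(\ln(1+2\eta)+u^2/2+o(1)\big),
\end{align*}
where $u$ and $\eta$ are arbitrarily small.

For the lower estimate, take $r=\epsilon/\gamma_d$ in Proposition \ref{cover}(II). Since $\gamma(F_r)\to\gamma_d$, we get $\ln\CC(\epsilon,I_K)\geq E(\epsilon/\gamma_d)-o(N(\epsilon))$. This proves Theorem \ref{main}.\eop

\subsection{Proof of Theorem \ref{value}}

We state the upper estimate in a form that also serves for Theorem \ref{poly}.

\begin{prop}\label{upper}
There are numbers $u_d,U_d>0$, with $U_d^2=d\ln(d\ln d)+O(d)$, having the following property. Let a family of sequences $0\leq\mu\leq1$, with integers $m\to\infty$, satisfy $\liminf D_\mu/n_m\geq1$ and eventually $D'_\mu\leq4m^2D_\mu$. Then $\limsup u_de^{\Phi_\mu(u_d)}\leq U_d$. In particular, $\gamma_d\leq U_d$.
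\end{prop}

\pf Let $y=\sqrt{d/\ln d}$, $v^2=d\ln(d\ln d)+20d$ and $u_d=v+4y$. Proposition \ref{caps} with $t=y/m$, together with $d!\leq d^d$, gives
\[
\limsup\phi_\mu(u_d)\leq4(d+1)(2d/y)^de^{-v^2/2}=4(d+1)2^de^{-10d}\leq e^{-2d}.
\]
We may thus take $U_d=u_d\exp(2e^{-d})$. Since $vy=O(d)$, we have $U_d^2=v^2+O(d)$. The last claim follows from \eqref{tilt2} with $F=\{0,\ldots,m\}$.\eop

For the lower estimate we show that $g_F$ is close to the projection of a function with small $L^1$ norm, supported where $|g_F|$ is large. Let $q_F$ denote the covariance of $g_F$.

\begin{prop}\label{lower}
For each $u\geq2$ there is a continuous function $G_u$ on $[-1,1]$ such that, for every $F$ and $x$,
\begin{equation}\label{ury}
\frac{\EE\|g_F\|_2}{\gamma(F)}\leq\frac1u+\Big(n_F\int G_u(q_F(x,y))\,d\sigma(y)\Big)^{1/2}.
\end{equation}
With an absolute constant $C$, it satisfies
\begin{equation}\label{G}
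|G_u(t)|\leq3t^2\exp\frac{u^2|t|}{1+|t|}\quad(|t|\leq1),\qquad|G_u(t)|\leq Cu^2|t|^3\quad(|t|\leq u^{-2}).
\end{equation}
\end{prop}

\pf Urysohn's inequality \cite[Chapter 1]{Pi} states that the radius of the Euclidean ball with the same volume as a convex body is at most the spherical mean of the body's support function. As $g_F$ is rotation invariant in $\mathcal{V}_F$, this reads
\begin{equation}\label{width}
\frac{\EE\|g_F\|_2}{\gamma(F)}\leq\EE\sup\{\langle f,g_F\rangle_2:\ f\in\mathcal{V}_F,\ \|f\|_\infty\leq1\}.
\end{equation}
Let $\xi$ be standard normal, with density $\varphi$, and let $\chi(z)=\operatorname{sgn}(z)\one_{\{|z|>u\}}/(2\varphi(u))$. Then $\EE\,\xi\chi(\xi)=1$ and $\EE|\chi(\xi)|\leq1/u$. Put $h=\chi(g_F)-g_F$, and let $P_F$ be the orthogonal projection onto $\mathcal{V}_F$. For $f$ as in \eqref{width} we have $\|f\|_2\leq1$, and so
\[
\langle f,g_F\rangle_2=\langle f,\chi(g_F)\rangle_2-\langle f,P_Fh\rangle_2\leq\|\chi(g_F)\|_1+\|P_Fh\|_2.
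\]
Let $H(t)=\EE\chi(\xi)\chi(\xi')$ for a standard normal pair with correlation $t$. Then $\EE h(x)h(y)=H(t)-t$ at $t=q_F(x,y)$. The kernel of $P_F$ is $n_Fq_F$, so by isotropy
\[
\EE\|P_Fh\|_2^2=n_F\int G_u(q_F(x,y))\,d\sigma(y),\qquad G_u(t):=t\,(H(t)-t).
\]
This proves \eqref{ury}.

By Plackett's identity \cite{Pl}, the derivative in $t$ of $\PP(\xi>u,\xi'>u)$ is the joint density at $(u,u)$. Therefore $H(0)=0$ and
\[
H'(t)=\frac{e^{u^2t/(1+t)}+e^{-u^2t/(1-t)}}{2\sqrt{1-t^2}}.
\]
It follows that $|H(t)|\leq\arcsin|t|\cdot\exp(u^2|t|/(1+|t|))$, and that $|H'(t)-1|\leq Cu^2|t|$ for $|t|\leq u^{-2}$. These two bounds give \eqref{G}.\eop

We now finish the proof of the theorem. Note that $\EE\|g_F\|_2\to1$ as $n_F\to\infty$. The right side of \eqref{width} is at most $\EE\|g_F\|_1=\sqrt{2/\pi}$, so $\gamma_d\geq\sqrt{\pi/2}$.

Since $G_u(t)=O(t^2)$ for fixed $u$, \eqref{local} and \eqref{tail} allow us to let $m\to\infty$ in \eqref{ury}:
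\begin{equation}\label{flat}
\frac1{\gamma_d}\leq\frac1u+\Big(\kappa\int_{\mathbb{R}^d}|G_u(q(|z|))|\,dz\Big)^{1/2}.
\end{equation}
Put $\nu=d/2$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. We use the classical facts \cite{Wa}
\[
q(s)=\Gamma(\nu+1)\Big(\frac2s\Big)^\nu J_\nu(s)=\prod_i\Big(1-\frac{s^2}{j_i^2}\Big),\qquad j_1>\nu,\qquad\sum_i\frac1{j_i^2}=\frac1{2d+4},\qquad|J_\nu|\leq1.
\]
They imply $0<q(s)\leq e^{-s^2/(2d+4)}$ for $s\leq\nu$, and $|q(s)|=O(\sqrt d\,(2/e)^{d/2})$ for $s\geq\nu$. Set $s_0^2=10(2d+4)\ln d$. For large $d$ we have $s_0\leq\nu$, and $|q(s)|\leq d^{-10}$ for $s\geq s_0$.

Let $d\ln d\leq u^2\leq2d\ln d$. By \eqref{G} and $\kappa\int q^2=1$, the region $|z|\geq s_0$ contributes at most $Cu^2d^{-10}$ to the quantity under the root in \eqref{flat}. For $|z|\leq s_0$ and $y=|z|^2/(2d+4)$,
\[
\frac{q}{1+q}\leq\frac1{1+e^y}\leq\frac12-\frac{\min\{y,1\}}{5}.
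\]
Using $\kappa\leq|\mathbb{B}|\leq(2\pi e/d)^{d/2}$ and $e^{-u^2/5}\leq d^{-d/5}$, we find that this region contributes at most
\[
3\kappa e^{u^2/2}\left[\Big(\frac{10\pi(d+2)}{u^2}\Big)^{d/2}+e^{-u^2/5}|\mathbb{B}|s_0^d\right]\leq6\Big(\frac{C_0\,e^{u^2/d}}{u^2}\Big)^{d/2},
\]
with an absolute constant $C_0\geq1$. Choose $u^2=d\ln(d\ln d)-(2+\ln C_0)d$, which lies in the permitted range for large $d$. The last bound is then at most $6e^{-d}$. Hence \eqref{flat} gives $1/\gamma_d\leq1/u+O(ud^{-5})$, so $\gamma_d^2\geq u^2-o(1)$. Together with Proposition \ref{upper}, this proves Theorem \ref{value}.\eop

\subsection{Proof of Theorem \ref{poly}}

Since $B_K$ grows with the coefficients, we may assume in both parts that $a_k=ck^{-\rho}$ for large $k$. Then $\lambda_k\approx c'k^{-\alpha}$, where $\alpha=\rho+d-1=2d/p$ and $c'=c(d-1)!/2$. With $m=\lfloor(c'/r^2)^{1/\alpha}\rfloor$ we have, as $r\to0^+$,
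\[
N(r)\approx n_m\approx pAr^{-p},\qquad E(r)\approx Ar^{-p}.
\]

(I) Recall that $\int_0^\infty y^{a-1}(1+y^\alpha)^{-1}dy=(\pi/\alpha)/\sin(\pi a/\alpha)$ for $0<a<\alpha$. Riemann sums with $y=k/m$ give
\[
\frac{D_r}{n_m}\to Q\geq1,\qquad\frac{D'_r}{m^2D_r}\to\frac{\sin(\pi(\rho-1)/\alpha)}{\sin(\pi(\rho-3)/\alpha)}\leq\frac{\rho-1}{\rho-3}\leq3,
\]
and consequently $L(r)\approx QAr^{-p}$. Let $\overline\Phi(u)=\limsup_{r\to0^+}\Phi_r(u)$. If this is finite, the logarithmic term in Proposition \ref{cover}(I) is $O(\ln(1/r))$. Letting $r\to0^+$ and then $\eta\to0^+$ there, we obtain
\[
\limsup_{\epsilon\to0^+}\epsilon^p\ln\CC(\epsilon,I_K)\leq QAu^p\big(1+p\overline\Phi(u)\big)\leq QA\big(ue^{\overline\Phi(u)}\big)^p.
\]
Let $\delta_{d,\rho}\geq0$ be the least number such that $\inf_uue^{\overline\Phi(u)}\leq(1+\delta_{d,\rho})\gamma_d$ for all kernels of the present form. By Proposition \ref{upper} and Theorem \ref{value}, $1+\delta_{d,\rho}\leq U_d/\gamma_d\leq1+C/\ln d$.

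For $\mu=\mu^r$, the left side of \eqref{cut} divided by $n_m$ tends to
\[
d\int_0^\infty\frac{\min\{1,y^\alpha\}}{1+y^\alpha}(1+y)^2y^{d-1}\,dy,
\]
and this tends to $0$ as $\rho\to\infty$. So along any sequence of such kernels with $\rho\to\infty$, every choice of sufficiently small radii $r$ produces a sharp cut-off. Proposition \ref{stable} then gives $\limsup ue^{\overline\Phi(u)}\leq\gamma_de^{u^2/2}$ along the sequence, for each $u>0$. Hence $\delta_{d,\rho}\to0$.

(II) The set $F_r$ differs from $\{0,\ldots,m\}$ in $o(m)$ degrees, all at most $2m$. Hence $\gamma(F_r)\to\gamma_d$ by Proposition \ref{stable}. It remains to apply Proposition \ref{cover}(II) with $r=\epsilon/\gamma_d$.\eop

\section{Asymptotic expansions for the covering numbers}\label{s4}

Let $e_n(I_K)=\inf\{\epsilon>0:\CC(\epsilon,I_K)\leq2^{n-1}\}$ be the entropy numbers. Let $s_1\geq s_2\geq\cdots$ list the numbers $\sqrt{\lambda_k}$, each $\tau_k$ times, and put
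\[
r_n=\sup_{j\geq1}\big(2^{-n}s_1\cdots s_j\big)^{1/j}.
\]
Gordon, K\"onig and Sch\"utt \cite{GKS} showed that this expression gives the entropy numbers of a diagonal operator on $\ell^2$ within a factor $6$. For $I_K$ we obtain a strong equivalence.

\begin{cor}\label{entropy}
If \eqref{R} holds, then $e_{n+1}(I_K)\approx\gamma_d\,r_n$ as $n\to\infty$.
\end{cor}

\pf Since $E(r)=\max_{j\geq0}\sum_{i\leq j}\ln(s_i/r)$, we have $E(r_n)=n\ln2$ and $r_n\to0$. For fixed $c>0$, Theorem \ref{main} and \eqref{slow} give
\[
\ln\CC(c\gamma_dr_n,I_K)=n\ln2-(\ln c+o(1))N(r_n).
\]
For large $n$ this is smaller than $n\ln2$ if $c>1$, and larger if $c<1$.\eop

\begin{cor}\label{three}
Let $a_k>0$ and $a_k\approx a\,k^b\theta^k$, with $a>0$, $b\in\mathbb{R}$ and $0<\theta<1$. Put $M=2\ln(1/\epsilon)/\ln(1/\theta)$. Then
\[
\ln\CC(\epsilon,I_K)=\frac{\ln(1/\theta)}{(d+1)!}M^{d+1}-\frac{d-1-b}{d!}M^d\ln M+\frac{c_0}{d!}M^d+o(M^d),
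\]
where
\[
c_0=\ln\frac{a\,\gamma_d^2\,(d-1)!}{2}+\frac{d-1}{2}\ln\frac1\theta+\frac{d-1-b}{d}.
\]
\end{cor}

\pf Condition \eqref{R} holds. With an error that is independent of $\epsilon$ and tends to $0$ as $k\to\infty$,
\[
2\ln\frac{\gamma_d\sqrt{\lambda_k}}{\epsilon}=(M-k)\ln\frac1\theta-(d-1-b)\ln k+\ln\frac{a\gamma_d^2(d-1)!}{2}+o(1).
\]
This has the sign of $M-k$ unless $|k-M|=O(\ln M)$. So in Theorem \ref{main} we may replace $\ln_+$ by $\ln$ and sum over $k\leq M$, at a cost $O(M^{d-1}\ln^2M)$. From $d!\,n_k=2k^d+d^2k^{d-1}+O(k^{d-2})$ we get
\[
\sum_{k\leq M}\tau_k(M-k)=\int_0^Mn_{\lfloor s\rfloor}\,ds=\frac{2M^{d+1}}{(d+1)!}+\frac{d-1}{d!}M^d+O(M^{d-1})
\]
and
\[
\sum_{1\leq k\leq M}\tau_k\ln k=\frac{2M^d}{d!}\Big(\ln M-\frac1d\Big)+o(M^d).
\]
Collecting terms gives the expansion.\eop

Comparison with the kernels having coefficients $a_0\delta^k$ and $a_0\theta^k$ now gives the optimal constants in \cite[Theorem 1.1]{JG}. The upper one is smaller than the constant there by the factor $2(d+1)$.

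\begin{cor}
If $0<\delta a_{k-1}\leq a_k\leq\theta a_{k-1}$ for $k\geq1$, with $\delta,\theta\in(0,1)$, then
\[
\frac{2^{d+1}+o(1)}{(d+1)!\,[\ln(1/\delta)]^d}\leq\frac{\ln\CC(\epsilon,I_K)}{[\ln(1/\epsilon)]^{d+1}}\leq\frac{2^{d+1}+o(1)}{(d+1)!\,[\ln(1/\theta)]^d},\qquad\epsilon\to0^+,
\]
and each bound is attained by a geometric sequence.
\end{cor}

\section{Kernels with gaps in the Fourier coefficients}\label{s5}

The positivity of the coefficients in \eqref{R} cannot simply be dropped. On a sparse set of degrees the formula of Theorem \ref{main} keeps its shape, but $\gamma_d$ is replaced by an explicit factor that tends to infinity.

Let $\Omega$ be an infinite set of degrees, with counting function $s(m)=\#(\Omega\cap[0,m])$. Assume that $s(m)=o(m)$ and that, for some $0<\alpha\leq1$, we have $s(tm)/s(m)\to t^\alpha$ for all $t>0$.

\begin{thm}\label{gaps}
Let $\{a_k\}$ satisfy \eqref{R}, and let $E$, $N$ and $r_n$ refer to the kernel $K=\sum_{k\in\Omega}a_kP_k^d$. Let $m=m(r)$ be the first index with $a_m/\tau_m\leq r^2$, and put $w(r)=\sqrt{2\ln(m/s(m))}$. Then, for every $c>0$,
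\[
\ln\CC\big(c\,w(r)\,r,I_K\big)=E(r)-N(r)\ln c+o(N(r)),\qquad r\to0^+.
\]
Consequently, $e_{n+1}(I_K)\approx w(r_n)\,r_n$.
\end{thm}

For example, $w\approx\sqrt{\ln m}$ when $\Omega$ is the set of squares, and $w\approx\sqrt{2\ln\ln m}$ when it is the set of primes.

\pf By the hypothesis on $s$, the degrees of $\Omega$ up to $m$ have total dimension $\asymp m^{d-1}s(m)$. Those between $(m-1)/t$ and $tm$ make up a proportion $O(t-1)+o(1)$ of this, and $s(2^im)\leq4^is(m)$ for large $m$. We can therefore sum the estimates \eqref{xk} over $\Omega$, exactly as in Subsection \ref{s31}. This gives \eqref{slow} and, for every fixed multiple $r'$ of $r$,
\[
D_{r'}\approx N(r')\approx N(r)\asymp m^{d-1}s(m)=m^de^{-w^2/2},\qquad D'_{r'}=O(m^2D_{r'}),
\]
where $w=w(r)\to\infty$. Fix $0<\eta<1$.

For the upper estimate let $u=(1+2\eta)w$. Proposition \ref{caps}, with $t=1/m$ and $v=(1+\eta)w$, shows that $\Phi_{r'}(u)\to0$. Thus $R(u,r')=E(r')+o(N(r))$ for every fixed multiple $r'$ of $r$. Proposition \ref{cover}(I) at $r'=cr/(1+2\eta)^2$ gives
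\[
\ln\CC(cwr,I_K)\leq E(r)+N(r)\big(-\ln c+2\ln(1+2\eta)+o(1)\big).
\]

For the lower estimate we apply Proposition \ref{lower} with $F=F_r$ and $u=(1-\eta)w$. The degrees $k\leq mw^{-8}$ carry a proportion $O(w^{-8})$ of $n_F$. For the other degrees we use the bound $|P_k^d(\cos\vartheta)|\leq C_d(k\sin\vartheta)^{-(d-1)/2}$ \cite[Theorem 7.32.2]{Sz}. It follows that $|q_F(x,y)|=O(w^{-8})$ whenever $\sin\dist(x,y)\geq w^{24}/m$. The remaining points $y$ have measure $O(w^{24d}m^{-d})$. By \eqref{G} and $n_F\int q_F^2\,d\sigma=1$,
\[
n_F\int|G_u(q_F(x,y))|\,d\sigma(y)=O(w^{-6})+O\big(w^{24d}e^{(u^2-w^2)/2}\big)=O(w^{-6}).
\]
Hence \eqref{ury} gives $\gamma(F_r)\geq(1-\eta-o(1))w$, and Proposition \ref{cover}(II) yields
\[
\ln\CC(cwr,I_K)\geq E(r)+N(r)\big(-\ln c+\ln(1-\eta)-o(1)\big).
\]
Since $\eta$ is arbitrary, the first claim follows. The second is deduced from it as in Corollary \ref{entropy}.\eop

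\begin{thebibliography}{99}\small

\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.

\bibitem{Al} T. Allard, Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem, arXiv:2510.22441.

\bibitem{AB} T. Allard and H. B\"olcskei, Metric entropy of analytic function classes via ellipsoidal methods, arXiv:2405.11066.

\bibitem{ARG} Z. Avetisyan, M. Ruzhansky and K. Gonzalez, Reproducing Kernel Hilbert Spaces and entropy Kolmogorov numbers on compact Lie groups, arXiv:2602.02305.

\bibitem{DGT} F. Dai, D. Gorbachev and S. Tikhonov, Nikolskii constants for polynomials on the unit sphere, arXiv:1708.09837.

\bibitem{FFM} N. Feldheim, O. Feldheim and S. Mukherjee, Persistence and ball exponents for Gaussian stationary processes, arXiv:2112.04820.

\bibitem{Fi} S. Finski, Metric entropy of the space of holomorphic functions, arXiv:2607.18890.

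\bibitem{Gl} E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, \emph{Math. USSR-Sb.} 64 (1989), 85--96.

\bibitem{GJ} K. Gonzalez and T. Jord\~ao, Entropy numbers of Reproducing Hilbert Space of zonal positive definite kernels on compact two-point homogeneous spaces, arXiv:2405.08140.

\bibitem{GKS} Y. Gordon, H. K\"onig and C. Sch\"utt, Geometric and probabilistic estimates for entropy and approximation numbers of operators, \emph{J. Approx. Theory} 49 (1987), 219--239.

\bibitem{JG} T. Jord\~ao and K. Gonzalez, A close look at the entropy numbers of the unit ball of the Reproducing Hilbert Space of isotropic positive definite kernels, arXiv:2304.14103.

\bibitem{Ka} B. S. Kashin, Some properties of the space of trigonometric polynomials with a uniform norm, \emph{Trudy Mat. Inst. Steklov.} 145 (1980), 111--116.

\bibitem{KL} J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, \emph{J. Funct. Anal.} 116 (1993), 133--157.

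\bibitem{Ku} T. K\"uhn, Covering numbers of Gaussian reproducing kernel Hilbert spaces, \emph{J. Complexity} 27 (2011), 489--499.

\bibitem{Kus} A. K. Kushpel, John--L\"owner ellipsoids and entropy of multiplier operators on rank 1 compact homogeneous manifolds, \emph{Sb. Math.} 216 (2025), 210--238.

\bibitem{KT} A. Kushpel and S. A. Tozoni, Entropy and widths of multiplier operators on two-point homogeneous spaces, \emph{Constr. Approx.} 35 (2012), 137--180.

\bibitem{PS} M. Peleg and S. Shamai, On the capacity of the peak limited and band limited channel, arXiv:2410.04912.

\bibitem{Pi} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{Pl} R. L. Plackett, A reduction formula for normal multivariate integrals, \emph{Biometrika} 41 (1954), 351--360.

\bibitem{Rog} C. A. Rogers, A note on coverings, \emph{Mathematika} 4 (1957), 1--6.

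\bibitem{Roy} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, \emph{Far East J. Theor. Stat.} 48 (2014), 139--145.

\bibitem{SF} I. Steinwart and S. Fischer, A closer look at covering number bounds for Gaussian kernels, \emph{J. Complexity} 62 (2021), 101513.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{WW} H. Wang and K. Wang, Entropy numbers of weighted Sobolev classes on the unit sphere, arXiv:1912.03451.

\bibitem{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\noindent\textsc{Keywords}: isotropic kernel; entropy numbers; volume ratio; Gaussian small balls

\smallskip
\noindent\textsc{MSC}: 47B06; 46E22; 41A46; 60G15

\end{document}
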